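\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{Solving Power Regression in Time Linear in the Power,\\ and Faster Attention Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

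\begin{document}
\maketitle

\begin{abstract}
Song, Yin and Zhang proposed regression against two proxies of the attention matrix. For the first, $\min_x\|(A^\top A)^jx-b\|_2$ and $\min_x\|A(A^\top A)^jx-b\|_2$ with $A\in\R^{n\times d}$ of condition number $\kappa$, their running time grows like $j^2\log\kappa$, and they asked whether this can be avoided. We show that it can. With $L=j\log(2\kappa)+\log(1/\epsilon)$, both problems can be solved in time $\wt O(ndL+d^\omega)$ for $j\le d^{0.17}$, and within a factor $d^{o(1)}$ of this for every $j$. The algorithm uses $O(L)$ batches of $O(j)$ matrix-vector products. Both counts are optimal: when $\kappa\ge\poly(j)$ and the dimension is polynomially large, every randomized matrix-vector algorithm needs $\Omega(jL)$ products, even if it is given a preconditioner, and $\Omega(L)$ batches unless it makes $\Omega(d/j)$ products. Thus $j^2\log\kappa$ is the true number of products, although it is not a barrier for the running time. For the second proxy, $\exp(AA^\top)$ with condition number $\kappa^2$, we reduce the time needed for residual $\epsilon\|b\|_2$ from $\wt O(nd+\epsilon^{-2}\kappa^2n^2+n^3)$ to $\wt O(\nnz(A)+\epsilon^{-2}\kappa^2n+n^\omega)$.
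\end{abstract}

\section{Introduction}

A random sketch $SA$ of a tall matrix $A\in\R^{n\times d}$ determines $A^\top A$ up to a constant factor, and it is much cheaper to compute than $A^\top A$~\cite{s06,cw13,nn13}. Used as a preconditioner, it gives a least squares solver that pays a constant number of products with $A$ for each digit of accuracy~\cite{rt08,amt10}.

Song, Yin and Zhang~\cite{syz24} applied this method to two simplified forms of the attention matrix. The first drops the exponential and keeps an alternating product of $A$ and $A^\top$. The second keeps the exponential and drops the normalization.

\begin{definition}[Power Regression]\label{def:power}
Let $A\in\R^{n\times d}$ have full column rank and let $j$ be a positive integer. The even and the odd power regression problems are
\begin{align*}
\min_{x\in\R^d}\|(A^\top A)^jx-b\|_2\quad(b\in\R^d),\qquad\qquad \min_{x\in\R^d}\|A(A^\top A)^jx-b\|_2\quad(b\in\R^n).
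\end{align*}
We write $\OPT$ for the optimal value of the odd problem.
\end{definition}

\begin{definition}[Attention Kernel Regression]
For $A\in\R^{n\times d}$ and $b\in\R^n$, the problem is $\min_{x\in\R^n}\|\exp(AA^\top)x-b\|_2$, with the exponential taken entry by entry.
\end{definition}

Let $\kappa$ bound the condition number of $A$. The main theorem of~\cite{syz24} on power regression reaches residual $\epsilon\|b\|_2$, plus $(1+\epsilon)\OPT$ in the odd case, with probability $1-\delta$ in time
\begin{align}\label{eq:old}
O\big((nd+d^3)\cdot(j^2\log\kappa+j\log(j/\epsilon))\cdot\log^2(jn/\delta)\big).
\end{align}
Their algorithm solves $j$ linear systems in a row, and a typical one needs about $j\log\kappa$ digits. They leave open whether the term $j^2\log\kappa$ is necessary, and ask for a nearly linear time algorithm with a better dependence on $j$.

\subsection{Our Result}

For power regression, we state all bounds in terms of
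\begin{align*}
L:=j\log(2\kappa)+\log(1/\epsilon).
\end{align*}

\begin{theorem}[Informal Version of Theorem~\ref{thm:power}]\label{thm:informal_power}
For $j\le d^{0.17}$, there is a randomized algorithm that runs in time $\wt O(ndL+d^\omega)$ and outputs $x'$ with
\begin{align*}
\|(A^\top A)^jx'-b\|_2\le\epsilon\|b\|_2\qquad\text{or}\qquad\|A(A^\top A)^jx'-b\|_2^2\le\OPT^2+\epsilon^2\|b\|_2^2
\end{align*}
in the even and the odd case, respectively. For arbitrary $j$, the time is $\wt O(nd^{1+o(1)}L+d^\omega)$.
\end{theorem}

There are two methods to compare with. Solving the $j$ systems in a row, with one preconditioner computed by fast matrix multiplication, improves Eq.~\eqref{eq:old} to $\wt O(nd\cdot jL+d^\omega)$. We save a factor $j$ in the first term, so the whole chain costs about as much as its most accurate solve. The exact method forms $A^\top A$. For $n=d^a$, the best known bound for this is $nd\cdot d^{1/(4a)+o(1)}$~\cite{oai26,u26}. When $\kappa,1/\epsilon\le\poly(d)$, the earlier iterative method is the faster of the two for $j\ll d^{1/(8a)}$, and ours beats the exact method for all $j\ll d^{1/(4a)}$. For example, if $n=d^{5/4}$ and $j=d^{1/10}$, both earlier methods take time $d^{2.45+o(1)}$ and ours takes $\wt O(d^{2.35})$.

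Our algorithm makes $O(jL)$ matrix-vector products, as does that of~\cite{syz24}. It is faster because it groups them into $O(L)$ rounds. Our second result shows that neither number can be reduced.

\begin{theorem}[Informal Version of Theorem~\ref{thm:lower}]\label{thm:informal_lower}
Let $j\ge3$, $\kappa\ge Cj^4$, $d\ge Cj^2L$ and $n\ge2d$, for a large constant $C$. Consider a randomized algorithm for even or odd power regression that receives a matrix $P$ with $\frac34P\preceq A^\top A\preceq\frac54P$, and otherwise sees $A$ only through products with $A$ and $A^\top$. It needs $\Omega(jL)$ products. If it makes at most $d/(Cj)$ products, then it needs $\Omega(L)$ rounds.
\end{theorem}

In particular, $\Omega(j^2\log\kappa)$ products are necessary already for constant $\epsilon$. So the question of~\cite{syz24} has a positive answer for running time and a negative answer for the number of products.

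Our third result concerns the attention kernel. Following~\cite{syz24}, the symbol $\kappa^2$ now bounds the condition number of the kernel matrix.

\begin{theorem}[Informal Version of Theorem~\ref{thm:kernel}]\label{thm:informal_kernel}
Suppose that the rows of $A$ have norm at most $1$, and that $\exp(AA^\top)$ is positive definite with condition number at most $\kappa^2$. For every $b$, a vector $x'$ with $\|\exp(AA^\top)x'-b\|_2\le\epsilon\|b\|_2$ can be computed with high probability in time $\wt O(\nnz(A)+\epsilon^{-2}\kappa^2n+n^\omega)$.
\end{theorem}

Under the same assumptions, the bound of~\cite{syz24} is $\wt O(nd+\epsilon^{-2}\kappa^2n^2+n^3)$. We gain a factor $n$ in the sketch dimension, and hence in the middle term.

\subsection{Related Work}

\paragraph{Chains of Linear Systems.}
Updating all links of a chain simultaneously is an old idea in parallel-in-time integration. It underlies waveform relaxation~\cite{lrs82} and block diagonal preconditioning of implicit time stepping~\cite{mw16}; see the survey~\cite{g15}. Our iteration belongs to this family. We combine it with a sketched preconditioner, bound its Euclidean residual, and use the parallelism to lower the sequential operation count.

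\paragraph{Rectangular Matrix Multiplication.}
Coppersmith~\cite{c82} showed that a $d\times d$ matrix can be applied to $d^{0.17}$ vectors in nearly quadratic time; see~\cite{w14} for an exposition. With $d^{o(1)}$ overhead, the width was raised to $d^{0.32}$~\cite{vxxz24} and then to $d^{1/2}$ by Uzna\'nski~\cite{u26}, who builds on the bound $9/4$ for the square exponent~\cite{oai26}. We use these results as black boxes.

\paragraph{Matrix-Vector Lower Bounds.}
Lower bounds for one linear system go back to Nemirovski and Yudin~\cite{ny83}. For randomized algorithms they are due to Braverman, Hazan, Simchowitz and Woodworth~\cite{bhsw20}, and in sharp form to Derezi\'nski, Epperly and Meyer~\cite{dem26}; see also~\cite{s26}. With a constant-factor preconditioner, these results give $\Omega(\log(1/\epsilon))$ products for one solve. They do not say whether the $j$ solves of a chain can share their products. Our proof borrows two ideas. The unexplored part of a Gaussian matrix stays Gaussian under adaptive queries, as in~\cite{sear18,bhsw20}. One Krylov sequence can be split into many eigenvectors by interpolation, as in~\cite{mmm24}. The new ingredient is the reduction in Section~\ref{sec:reduction}.

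\paragraph{Kernel Sketching.}
We use the polynomial kernel sketch of Ahle et al.~\cite{akk20}. For the Gaussian kernel, Song, Woodruff, Yu and Zhang~\cite{swyz21} state a solver whose time is logarithmic in $\kappa$, based on solving a spectrally close system. The corrected version of~\cite{syz24} shows by an example that spectral closeness alone controls the Euclidean residual only up to a factor $\kappa$, so we compare with the bound proved there. Drawing a new sketch in each iteration appears in~\cite{pw16}, and our covariance recursion is the one used for stochastic gradient descent on least squares~\cite{jkk18}.

\paragraph{Roadmap.}
Section~\ref{sec:preli} fixes notation and the query model. Section~\ref{sec:tech} explains the ideas, Section~\ref{sec:main} states the algorithms and theorems, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendix.

\section{Preliminary}\label{sec:preli}

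Logarithms are to base $2$, and $[k]:=\{1,\ldots,k\}$. We write $\|X\|$ for the spectral norm, $\kappa(X):=\sigma_{\max}(X)/\sigma_{\min}(X)$, and $X^{\circ l}$ for the entrywise $l$-th power. For positive definite $P$, let $\|v\|_P:=\|P^{1/2}v\|_2$. As in~\cite{syz24}, time means the number of real arithmetic operations. We write $\Tmat(a,b,c)$ for the time to multiply an $a\times b$ matrix by a $b\times c$ matrix. The constant $\omega>2$ is any exponent with $\Tmat(d,d,d)=O(d^\omega)$; a positive definite matrix can then be inverted in time $O(d^\omega)$. The notation $\wt O$ hides $\poly\log(d/\delta)$ for power regression and $\poly\log(nd\kappa/(\epsilon\delta))$ for kernel regression.

\begin{definition}[Preconditioned Matrix-Vector Model]\label{def:model}
Let $\rho\in(0,1/4]$. A positive definite matrix $P$ is a \emph{$\rho$-preconditioner} for $A$ if $(1-\rho)P\preceq A^\top A\preceq(1+\rho)P$. An algorithm in this model receives $b$, all scalar parameters, and an arbitrary $\rho$-preconditioner. In one \emph{round}, it chooses a matrix $X$ and asks for one of $AX$ and $A^\top X$. Each column of $X$ counts as one \emph{product}. All other computation, and randomness, is free. We write $\Lambda:=L/\log(1/\rho)$.
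\end{definition}

\section{Technique Overview}\label{sec:tech}

\subsection{Even and Odd Power Algorithm}

Let $M:=A^\top A$. The even problem is the chain $Mx_i=x_{i-1}$ for $i\in[j]$, with $x_0=b$. We do not wait for $x_{i-1}$ to converge before working on $x_i$. In each iteration, every link takes one preconditioned step toward the current value of its predecessor. An error in $x_{i-1}$ then leaks into $x_i$, and it may be amplified on the way. However, errors move in only one direction. If we weight the links geometrically, the iteration becomes a contraction, and undoing the weights at the end costs $O(j\log(2\kappa))$ further iterations. One iteration multiplies $A$, $A^\top$ and $P^{-1}$ by matrices with $j$ columns, which for dense $A$ costs almost the same as for one column. The odd problem reduces to an even problem with power $j+1$.

\subsection{Lower Bound for Power Regression}

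We show that one power regression, solved to constant accuracy, solves $\Omega(j)$ independent linear systems in a hidden matrix $I+BB^\top$, each to $\Omega(j\log\kappa)$ digits.

We give $M$ about $j/2$ distinct eigenvalues in $[1,2]$, and make all other eigenvalues $\Omega(\kappa)$. If $M^jx\approx b$, then $x,Mx,\ldots,M^{j/2}x$ lie within $\kappa^{-\Omega(j)}$ of the low eigenspace, and interpolation recovers most of the low eigenvectors to that accuracy. In our instance, the eigenvector with eigenvalue $z$ encodes the solution of a system with matrix
\begin{align*}
(1+\beta(z))I+\alpha(z)BB^\top,\qquad \alpha(z)=\sum_{t_i>0}\frac{t_i}{1-w_iz},\qquad\beta(z)=\sum_{t_i<0}\frac{|t_i|}{1-w_iz},
\end{align*}
where the nodes $w_i>0$ and the weights $t_i$ are ours to choose. The dependence on $z$ is the obstacle, because a Krylov method can share its work among systems with different shifts. We choose the $t_i$ to extrapolate polynomials from the nodes $w_i$ to the point $0$. Then $\alpha(z)$ and $1+\beta(z)$ agree to order $j$, and all the systems become multiples of $I+BB^\top$. Chebyshev nodes keep $\sum_i|t_i|$ bounded, so the instance has a preconditioner that reveals nothing about $B$. For Gaussian $B$, a determinant argument shows that one product gains $O(\log(1/\rho))$ digits in total over all right-hand sides.

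\subsection{Attention Kernel Regression}

Let $G:=\exp(AA^\top)$. The analysis of~\cite{syz24} asks for a spectral approximation of $G$ with accuracy $\epsilon/\kappa$, which takes about $\epsilon^{-2}\kappa^2n$ rows. We ask only that the sketch be accurate on the current iterate $x$. For a fresh sketch with $m$ rows, the error in $Gx$ has covariance at most $\wt O(1/m)\cdot(x^\top Gx)\,G$. Since $\tr(G)\le e\|G\|$, near the solution its expected squared norm is $\wt O(\kappa^2/m)\|b\|_2^2$. So $m=\wt O(\epsilon^{-2}\kappa^2)$ is enough. For the preconditioner we sketch $AA^\top$ and apply the truncated exponential entrywise.

\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]
\caption{Even and odd power regression, given a $\rho$-preconditioner $P$.}\label{alg:power}
\begin{algorithmic}[1]
\Procedure{BatchedEven}{$A,P,b,j,\kappa,\epsilon$}
\State $T\gets2j+\lceil6(j\log(2\kappa)+\log(1/\epsilon))/\log(1/\rho)\rceil$
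\State $X=[x_1,\ldots,x_j]\gets0\in\R^{d\times j}$
\For{$t=1\to T$}
\State $X\gets X+P^{-1}\big([b,x_1,\ldots,x_{j-1}]-A^\top(AX)\big)$ \Comment{All columns at once}
\EndFor
\State \Return $x_j$
\EndProcedure
\Procedure{BatchedOdd}{$A,P,b,j,\kappa,\epsilon$}
\State \Return \Call{BatchedEven}{$A,P,A^\top b,j+1,\kappa,\epsilon/\kappa$}
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]
\caption{Attention kernel regression. Every use of $\wh Q$ is an independent draw from Eq.~\eqref{eq:Qhat}, and $C_0$ is the constant of Lemma~\ref{lem:tensor}.}\label{alg:kernel}
\begin{algorithmic}[1]
\Procedure{KernelRegression}{$A,b,\kappa,\epsilon,\delta$}
\State $p\gets\lceil\log(20\kappa^2/\epsilon)\rceil$,\quad $\nu\gets10^{-4}\epsilon^2/\kappa^2$,\quad $m\gets\lceil C_0p/\nu\rceil$,\quad $R\gets\Theta(\log(1/\delta))$
\State $\wt H\gets AS^\top SA^\top$ \Comment{Lemma~\ref{lem:ose} for $A^\top$, accuracy $1/(10p)$, failure probability $\delta/2$}
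\State $P\gets\sum_{l=0}^p\wt H^{\circ l}/l!$, and compute $P^{-1}$
\For{$i=1\to R$}
\State Starting from $z_i=0$, repeat $z_i\gets z_i+P^{-1}(b-\wh Qz_i)$ for $\lceil\log(1/\nu)\rceil$ steps
\State $\wh r_i\gets$ the median of $R$ draws of $\|\wh Qz_i-b\|_2$
\EndFor
\State \Return the $z_i$ with the smallest $\wh r_i$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Result for Even/Odd Power Regression]\label{thm:power}
Let $A\in\R^{n\times d}$ have full column rank, let $\kappa\ge\kappa(A)$ be given, let $j\ge1$, and let $\epsilon,\delta\in(0,0.1)$. Given a $\rho$-preconditioner, Algorithm~\ref{alg:power} uses $O(j+\Lambda)$ rounds of at most $j+1$ products. Its output satisfies $\|(A^\top A)^jx'-b\|_2\le\epsilon\|b\|_2$ in the even case and $\|A(A^\top A)^jx'-b\|_2^2\le\OPT^2+\epsilon^2\|b\|_2^2$ in the odd case.

Given the entries of $A$ and no preconditioner, such an $x'$ can be computed with probability at least $1-\delta$ in time $O((\nnz(A)+d^\omega)\log(d/\delta))$ plus
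\begin{itemize}
\item[(a)] $ndL\cdot\poly\log d$, if $j\le d^{0.17}$;
\item[(b)] $ndL\cdot d^{o(1)}$, for every $j$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower Bound for Even/Odd Power Regression]\label{thm:lower}
Let $j\ge3$, $\kappa\ge(100j)^4$, $\epsilon\in(0,0.1)$, $\rho\in(0,1/4]$ and $n\ge2d$. Consider an algorithm in the model of Definition~\ref{def:model} that makes at most $q$ products in at most $T$ rounds. Suppose that on every $n\times d$ instance with $\kappa(A)\le\kappa$, with probability at least $2/3$, it solves the even problem to residual $\epsilon\|b\|_2$. If $d\ge200j(q+4j)$, then
\begin{align*}
q\ge\frac{j\Lambda}{320}-3j\qquad\text{and}\qquad T\ge\frac{\Lambda}{80}-3j.
\end{align*}
The bound on $q$ also holds whenever $d\ge j^2(\Lambda+200)$. The same statements hold for the odd problem with residual $(1+\epsilon)\OPT+\epsilon\|b\|_2$.
\end{theorem}

If moreover $\kappa\ge\rho^{-1000}$, then $\Lambda\ge1000j$, and the two theorems match at $\Theta(j\Lambda)$ products and $\Theta(\Lambda)$ rounds. So in this range the dependence on the quality of the preconditioner is tight as well.

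\begin{theorem}[Main Result for Attention Kernel Regression]\label{thm:kernel}
Let the rows of $A\in\R^{n\times d}$ have norm at most $1$, and suppose that $G:=\exp(AA^\top)$ is positive definite. Let $\kappa$ with $\kappa^2\ge\lambda_{\max}(G)/\lambda_{\min}(G)$ be given, let $b\in\R^n$, and let $\epsilon,\delta\in(0,0.1)$. Algorithm~\ref{alg:kernel} runs in time
\begin{align*}
\wt O(\nnz(A)+\epsilon^{-2}\kappa^2n+n^\omega),
\end{align*}
and with probability at least $1-\delta$ its output satisfies $\|Gx'-b\|_2\le\epsilon\|b\|_2$.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

Power regression can be solved in time linear in $j$, although the number of matrix-vector products it requires is quadratic in $j$. Our results have three limits. The speedup comes from fast matrix multiplication, so it applies to dense inputs; we do not obtain time $\wt O(\nnz(A)L+d^\omega)$. The lower bound does not cover algorithms that read the entries of $A$, or that use more about a sketch than its spectral guarantee. Finally, our time for the attention kernel is still polynomial in $\kappa/\epsilon$, and we do not know whether this is necessary.

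\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Section~\ref{sec:tools} lists the known results that we use. Sections~\ref{sec:upper}, \ref{sec:lower} and~\ref{sec:kernel} prove Theorems~\ref{thm:power}, \ref{thm:lower} and~\ref{thm:kernel}, in this order.

\section{Preliminary About Sketching and Matrix Multiplication}\label{sec:tools}

\begin{lemma}[Sparse Subspace Embedding,~\cite{nn13,c16}]\label{lem:ose}
Let $A\in\R^{n\times d}$ and $\gamma,\delta\in(0,1/2)$. There is a random matrix $S$ with $O(\gamma^{-2}d\log(d/\delta))$ rows and $O(\gamma^{-1}\log(d/\delta))$ nonzero entries per column such that, with probability at least $1-\delta$,
\begin{align*}
(1-\gamma)A^\top A\preceq(SA)^\top SA\preceq(1+\gamma)A^\top A.
\end{align*}
The matrix $(SA)^\top SA$ can be computed in time $O((\gamma^{-1}\nnz(A)+\gamma^{-2}d^\omega)\log(d/\delta))$.
\end{lemma}

\begin{lemma}[Theorem 1 and Section 4.1 of~\cite{akk20}]\label{lem:tensor}
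There is a constant $C_0$ with the following property. For all $l\ge1$ and $m\ge C_0l$, there is a random matrix $\Pi_l\in\R^{m\times d^l}$ such that, for all $u,v\in\R^{d^l}$,
\begin{align*}
\E[\langle\Pi_lu,\Pi_lv\rangle]=\langle u,v\rangle,\qquad\Var[\langle\Pi_lu,\Pi_lv\rangle]\le\frac{C_0l}{m}\|u\|_2^2\|v\|_2^2.
\end{align*}
If $a_1,\ldots,a_n$ are the rows of $A$, then all the vectors $\Pi_la_i^{\otimes l}$ can be computed in total time $\wt O(lnm+l\nnz(A))$.
\end{lemma}

The second moment bound in~\cite{akk20} is the case $u=v$. The general case follows by polarization.

\begin{fact}[Rectangular Matrix Multiplication]\label{fac:rect}
We have $\Tmat(d,k,d)\le d^2\poly\log d$ for $k\le d^{0.17}$~\cite{c82,w14}, and $\Tmat(d,k,d)\le d^{2+o(1)}$ for $k\le d^{1/2}$~\cite{u26}. The same bounds hold for $\Tmat(d,d,k)$.
\end{fact}

The last sentence follows by computing $\tr(XYZ)$ and taking its gradient~\cite{bs83}.

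\begin{fact}[Gaussian Matrices,~\cite{ds01}]\label{fac:gauss}
Let $Z$ be an $a\times c$ matrix of independent standard Gaussians, where $a\ge c$, and let $s>0$. Each of the events $\|Z\|>\sqrt a+\sqrt c+s$ and $\sigma_{\min}(Z)<\sqrt a-\sqrt c-s$ has probability at most $e^{-s^2/2}$.
\end{fact}

\section{Even and Odd Power Regression: Algorithm}\label{sec:upper}

\subsection{Convergence}

\begin{lemma}\label{lem:converge}
Let $M:=A^\top A$, let $\kappa\ge\kappa(A)$, and let $P$ be a $\rho$-preconditioner. After $T$ iterations of \textup{\textsc{BatchedEven}},
\begin{align*}
\|M^jx_j-b\|_2\le(2\kappa)^{3j}\rho^{T/2-j}\|b\|_2.
\end{align*}
\end{lemma}

\begin{proof}
Let $\mu:=\lambda_{\min}(M)$. Since $\rho\le1/4$, we have $\lambda_{\min}(P)\ge\mu/2$ and $\kappa(P)\le4\kappa^2$. Let $e_{i,t}$ be the value of $x_i-M^{-i}b$ after $t$ iterations, and let $e_{0,t}:=0$. The update gives, for $i\in[j]$,
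\begin{align*}
e_{i,t+1}=(I-P^{-1}M)e_{i,t}+P^{-1}e_{i-1,t}.
\end{align*}
Since $\|I-P^{-1/2}MP^{-1/2}\|\le\rho$ and $\|P^{-1}\|\le2/\mu$, this implies
\begin{align}\label{eq:one_step}
\|e_{i,t+1}\|_P\le\rho\|e_{i,t}\|_P+\frac2\mu\|e_{i-1,t}\|_P.
\end{align}
Define $\Phi_t:=\max_{0\le i\le j}(\rho\mu/2)^i\|e_{i,t}\|_P$. Multiplying Eq.~\eqref{eq:one_step} by $(\rho\mu/2)^i$ gives $\Phi_{t+1}\le2\rho\Phi_t\le\sqrt\rho\,\Phi_t$. Also $e_{i,0}=-M^{-i}b$ for $i\in[j]$, so $\Phi_0\le\|P\|^{1/2}\|b\|_2$. Therefore
\begin{align*}
\|M^jx_j-b\|_2
&\le(\kappa^2\mu)^j\,\lambda_{\min}(P)^{-1/2}\|e_{j,T}\|_P\\
&\le(2\kappa^2/\rho)^j\,\kappa(P)^{1/2}\rho^{T/2}\|b\|_2\\
&\le(2\kappa)^{3j}\rho^{T/2-j}\|b\|_2,
\end{align*}
where the first step uses $M^jx_j-b=M^je_{j,T}$ and $\|M\|\le\kappa^2\mu$, the second step uses $\Phi_T\le\rho^{T/2}\Phi_0$, and the last step uses $\kappa(P)^{1/2}\le2\kappa$.
\end{proof}

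\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
{\bf Even case.} The algorithm takes $T\ge2j+6\Lambda$, so $\rho^{T/2-j}\le2^{-3L}=(2\kappa)^{-3j}\epsilon^3$. Lemma~\ref{lem:converge} gives the residual bound. Each iteration consists of two rounds of $j$ products.

{\bf Odd case.} The even case gives $\|M^{j+1}x'-A^\top b\|_2\le(\epsilon/\kappa)\|A^\top b\|_2$. Let $b_\parallel:=AM^{-1}A^\top b$ be the projection of $b$ onto the column space of $A$. Since $\|AM^{-1}\|=1/\sigma_{\min}(A)$,
\begin{align*}
\|AM^jx'-b_\parallel\|_2=\|AM^{-1}(M^{j+1}x'-A^\top b)\|_2\le\frac{\epsilon\,\sigma_{\max}(A)}{\kappa\,\sigma_{\min}(A)}\|b\|_2\le\epsilon\|b\|_2.
\end{align*}
The vector $b-b_\parallel$ is orthogonal to that space and has norm $\OPT$, which proves the residual bound. The new parameters increase $L$ by a factor of at most $3$.

{\bf Running time and failure probability.} Let $P:=(SA)^\top SA$, with $S$ from Lemma~\ref{lem:ose} for $\gamma=1/5$. With probability at least $1-\delta$, this is a $\frac14$-preconditioner, and the rest of the algorithm is deterministic. Computing $P$ and $P^{-1}$ takes time $O((\nnz(A)+d^\omega)\log(d/\delta))$. There are $O(L)$ iterations. Splitting $A$ into $\lceil n/d\rceil$ square blocks, each iteration takes time $O((n/d)\Tmat(d,d,j))$. Fact~\ref{fac:rect} gives (a), and it gives (b) for $j\le d^{1/2}$. For $j>d^{1/2}$, we instead form and invert $M$ in time $O(nd^{1.38})$~\cite{vxxz24}, and apply $M^{-1}$ at most $j+1$ times. This takes time $O(nd^{1.38}+jd^2)=O(ndL)$.
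\end{proof}

\begin{remark}
Strassen's algorithm already improves the exponent of $j$. For $j\le d$, splitting into $j\times j$ blocks gives $\Tmat(d,d,j)=O(d^2j^{0.81})$, so the iterations take time $O(nd\,j^{0.81}L)$.
\end{remark}

\section{Even and Odd Power Regression: Lower Bound}\label{sec:lower}

Throughout this section, $j,\kappa,\epsilon,\rho$ are as in Theorem~\ref{thm:lower}, and
\begin{align*}
k:=\lceil j/2\rceil,\qquad\theta:=1/\kappa,\qquad\eta:=\epsilon\theta^{k/4},\qquad\sigma:=\rho/21.
\end{align*}
Thus $k\ge2$, $2k-1\le j$ and $\theta\le(100k)^{-4}$. For an integer $N\ge k$, let $E\in\R^{N\times k}$ consist of the first $k$ columns of $I_N$.

\subsection{The Hard Instance}

We begin with a classical property of Chebyshev nodes.

\begin{lemma}\label{lem:nodes}
There are $w_1,\ldots,w_{j+1}\in[\theta/j^2,\theta]$ and nonzero reals $t_1,\ldots,t_{j+1}$ such that
\begin{align*}
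\sum_it_i=1,\qquad\sum_it_iw_i^l=0\quad\text{for all }l\in[j],\qquad\sum_i|t_i|\le5.
\end{align*}
\end{lemma}

\begin{proof}
Let $f$ be the Chebyshev polynomial of degree $j$, moved affinely from $[-1,1]$ to $[\theta/j^2,\theta]$. Let $w_1<\cdots<w_{j+1}$ be the points of this interval where $|f|=1$. Let $t_i$ be the value at $0$ of the $i$-th Lagrange polynomial for these nodes. Then $\sum_it_ig(w_i)=g(0)$ for every polynomial $g$ of degree at most $j$, which gives the first two claims. Both $t_i$ and $f(w_i)$ alternate in sign, so
\begin{align*}
\sum_i|t_i|=|f(0)|=\frac12\Big(\Big(\frac{j+1}{j-1}\Big)^j+\Big(\frac{j-1}{j+1}\Big)^j\Big)\le\frac{9+1}2.
\end{align*}
Here we used that $((j+1)/(j-1))^j$ is decreasing in $j$ and equals $9$ at $j=2$.
\end{proof}

\begin{definition}[Hard Instance]\label{def:hard}
Let $B\in\R^{N\times N}$. Put $B_i:=B$ if $t_i>0$, and $B_i:=I_N$ if $t_i<0$. Let $\tau_a:=(k+a)/(2k)$ for $a\in[k]$, and let $D:=\diag(\tau_1,\ldots,\tau_k)$. We split vectors as $x=(x_0,x_1,\ldots,x_{j+1})\in\R^k\times(\R^N)^{j+1}$, and define
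\begin{align*}
U&:=\diag(D,w_1I_N,\ldots,w_{j+1}I_N),&
F&:=\big[\sqrt\theta ED^{1/2},\ \sqrt{|t_1|}B_1,\ \ldots,\ \sqrt{|t_{j+1}|}B_{j+1}\big],\\
A&:=\begin{bmatrix}I\\F\end{bmatrix}U^{-1/2},&
b&:=(k^{-1/2}{\bf1}_k,0,\ldots,0).
\end{align*}
Let $M:=A^\top A$. Let $A_0$ be the matrix $A$ for $B=0$, and let $P:=A_0^\top A_0$.
\end{definition}

\begin{lemma}\label{lem:valid}
The matrix $P$ and the vectors $b$ and $Ab$ do not depend on $B$. One product with $A$ can be computed from one product with $B$, and one product with $A^\top$ from one product with $B^\top$. If $\|B\|\le3\sigma$, then $\sigma_{\min}(A)\ge1$, $\kappa(A)\le\kappa$, and $P$ is a $\rho$-preconditioner for $A$.
\end{lemma}

\begin{proof}
The first claim holds because $b_i=0$ for $i\ge1$. The vector $Ax$ depends on $B$ only through $B\sum_{t_i>0}\sqrt{t_i/w_i}\,x_i$. The vector $A^\top(u,r)$, with $r\in\R^N$, depends on $B$ only through $B^\top r$.

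Now let $\|B\|\le3\sigma=\rho/7$. Then $\|F\|^2\le\theta+\sum_i|t_i|\le6$, so $I\preceq U^{-1}\preceq M\preceq7U^{-1}\preceq7j^2\kappa I\preceq\kappa^2I$. Moreover, for every $x$,
\begin{align*}
\|(A-A_0)x\|_2\le\sqrt5\,\|B\|\cdot\|U^{-1/2}x\|_2\le\frac\rho3\|A_0x\|_2.
\end{align*}
Hence $(1-\rho/3)^2P\preceq M\preceq(1+\rho/3)^2P$, which proves the last claim.
\end{proof}

\subsection{From One Power Regression to Many Linear Systems}\label{sec:reduction}

\begin{lemma}[Reduction]\label{lem:reduction}
Let $\|B\|\le1$ and $\|M^jx-b\|_2\le2\epsilon$. For $0\le m\le j$, define $x^{(m)}:=M^{j-m}x$ and $r^{(m)}:=FU^{-1/2}x^{(m)}$. Then there is a subspace $\mathcal Y\subseteq\spn\{r^{(1)},\ldots,r^{(j)}\}$ of dimension at least $k/2$ such that
\begin{align}\label{eq:small}
\|(I-EE^\top)(I+BB^\top)y\|_2\le\eta\|y\|_2\qquad\text{for all }y\in\mathcal Y.
\end{align}
\end{lemma}

\begin{proof}
{\bf Step 1: every link of the chain gives a system in $I+BB^\top$.} Let $m\in[j]$ and $i\ge1$. Block $i$ of the identity $Mx^{(m)}=x^{(m-1)}$ reads
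\begin{align*}
x_i^{(m)}=w_ix_i^{(m-1)}-\sqrt{|t_i|w_i}\,B_i^\top r^{(m)}.
\end{align*}
Unrolling this recursion gives
\begin{align*}
x_i^{(m)}=w_i^mx_i^{(0)}-\sqrt{|t_i|w_i}\,B_i^\top\sum_{l=0}^{m-1}w_i^lr^{(m-l)}.
\end{align*}
We substitute this into $r^{(m)}=\sqrt\theta Ex_0^{(m)}+\sum_{i\ge1}\sqrt{|t_i|/w_i}\,B_ix_i^{(m)}$. With $\alpha_l:=\sum_{t_i>0}t_iw_i^l$ and $\beta_l:=\sum_{t_i<0}|t_i|w_i^l$, the result is
\begin{align*}
r^{(m)}+\sum_{l=0}^{m-1}(\alpha_lBB^\top+\beta_lI)r^{(m-l)}=\sqrt\theta Ex_0^{(m)}+\sum_{i\ge1}\sqrt{|t_i|}\,w_i^{m-1/2}B_ix_i^{(0)}.
\end{align*}
By Lemma~\ref{lem:nodes}, $\alpha_0=1+\beta_0$ and $\alpha_l=\beta_l$ for $l\in[j]$. So the left side equals $(I+BB^\top)\sum_{l<m}\alpha_lr^{(m-l)}$. Put $y^{(m)}:=\theta^{-1/2}\sum_{l<m}\alpha_lr^{(m-l)}$. Then
\begin{align}\label{eq:link}
(I+BB^\top)y^{(m)}=Ex_0^{(m)}+g^{(m)},\qquad\|g^{(m)}\|_2\le5\epsilon\theta^{m-1}.
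\end{align}
The bound on $g^{(m)}$ follows from the Cauchy--Schwarz inequality, $w_i\le\theta$, $\sum_i|t_i|\le5$, and $\sum_{i\ge1}\|x_i^{(0)}\|_2^2\le\|x^{(0)}-b\|_2^2\le4\epsilon^2$.

{\bf Step 2: the spectrum of $M^{-1}$.} By the Woodbury identity,
\begin{align*}
M^{-1}=U-U^{1/2}F^\top(I+FF^\top)^{-1}FU^{1/2}.
\end{align*}
Let $D_0:=\diag(D,0,\ldots,0)$. Since $\|FU^{1/2}\|^2\le6\theta$ and $\|U-D_0\|\le\theta$, we have $\|M^{-1}-D_0\|\le7\theta$. By Weyl's inequality, $M^{-1}$ has eigenvalues $\lambda_1,\ldots,\lambda_k$ with $|\lambda_a-\tau_a|\le7\theta$, and its other eigenvalues lie in $(0,7\theta]$. Since also $M^{-1}\preceq I$, the $\lambda_a$ lie in $[1/2,1]$, and any two of them differ by at least $1/(4k)$.

Let $\phi_a$ be a unit eigenvector for $\lambda_a$, and let $e_a$ be the $a$-th coordinate vector. Then $\|(D_0-\tau_aI)\phi_a\|_2\le14\theta$. All other diagonal entries of $D_0$ are at distance at least $1/(2k)$ from $\tau_a$. So the part of $\phi_a$ orthogonal to $e_a$ has norm at most $28k\theta$, and for a suitable sign $\|\phi_a-e_a\|_2\le40k\theta$.

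Let $\gamma_a:=\langle\phi_a,x^{(0)}\rangle$. Since $\|x^{(0)}-b\|_2\le0.2$, at most $0.16k$ of the first $k$ coordinates of $x^{(0)}$ are smaller than $1/(2\sqrt k)$. Also $\|x^{(0)}\|_2\le1.2$. So there is a set $\mathcal I\subseteq[k]$ with $|\mathcal I|\ge k/2$ and
\begin{align*}
\gamma_a\ge\frac1{2\sqrt k}-48k\theta\ge\frac1{4\sqrt k}\qquad\text{for all }a\in\mathcal I.
\end{align*}

{\bf Step 3: separating the right-hand sides.} For $a\in\mathcal I$, define
\begin{align*}
f_a(z):=\frac1{\gamma_a}\Big(\frac z{\lambda_a}\Big)^k\prod_{a'\in[k]\setminus\{a\}}\frac{z-\lambda_{a'}}{\lambda_a-\lambda_{a'}}=\sum_{m=k}^{2k-1}f_{a,m}z^m.
\end{align*}
By Step 2, $\sum_m|f_{a,m}|\le4\sqrt k\cdot2^k(8k)^{k-1}\le(16k)^k$. In particular, $|f_a|\le(112k\theta)^k$ on $(0,7\theta]$. Since $x^{(m)}=M^{-m}x^{(0)}$, we have $\sum_mf_{a,m}x^{(m)}=f_a(M^{-1})x^{(0)}$, and this vector is within $1.2(112k\theta)^k$ of $\phi_a$. Define
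\begin{align*}
y_a:=\sum_mf_{a,m}y^{(m)},\qquad\xi_a:=\sum_mf_{a,m}x_0^{(m)}\in\R^k,\qquad g_a:=\sum_mf_{a,m}g^{(m)}.
\end{align*}
The bound on $\|\phi_a-e_a\|_2$ and Eq.~\eqref{eq:link} give
\begin{align*}
(I+BB^\top)y_a=E\xi_a+g_a,\qquad\|\xi_a-e_a\|_2\le200k\theta,\qquad\|g_a\|_2\le5\epsilon\theta^{k-1}(16k)^k.
\end{align*}

{\bf Step 4: the subspace.} Let $c\in\R^{\mathcal I}$ and $y:=\sum_ac_ay_a$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Big\|\sum_ac_a\xi_a\Big\|_2&\ge(1-200k^{3/2}\theta)\|c\|_2\ge\frac34\|c\|_2,\\
\Big\|\sum_ac_ag_a\Big\|_2&\le5\sqrt k\,\epsilon\theta^{k-1}(16k)^k\|c\|_2\le\frac\eta4\|c\|_2.
\end{align*}
The last step uses $\theta^{k-1}\le\theta^{k/2}\le\theta^{k/4}(100k)^{-k}$ and $20\sqrt k\,(0.16)^k\le1$, both of which hold for $k\ge2$. Consequently $2\|y\|_2\ge\|(I+BB^\top)y\|_2\ge\frac12\|c\|_2$. So the $y_a$ are linearly independent, and
\begin{align*}
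\|(I-EE^\top)(I+BB^\top)y\|_2\le\frac\eta4\|c\|_2\le\eta\|y\|_2.
\end{align*}
We take $\mathcal Y:=\spn\{y_a:a\in\mathcal I\}$.
\end{proof}

\subsection{Products with a Gaussian Matrix}

\begin{lemma}\label{lem:gaussian}
Let $B\in\R^{N\times N}$ have independent $\mathcal N(0,\sigma^2/N)$ entries. Consider a deterministic algorithm that makes at most $q$ products with $B$ or $B^\top$ in at most $T$ rounds, where $N\ge\max\{100(q+k),1000\}$. Let $\mathcal L$ be the span of the vectors that it multiplies by $B^\top$, and let $\mathcal R$ be the span of those that it multiplies by $B$. With probability at least $0.9$, we have $\|B\|\le3\sigma$ and the following holds. If a subspace $\mathcal Y\subseteq\mathcal L$ of dimension $s\ge1$ satisfies $B^\top\mathcal Y\subseteq\mathcal R$ and Eq.~\eqref{eq:small}, then
\begin{align*}
\eta^s\ge(\sigma/5)^q\qquad\text{and}\qquad\eta\ge(\sigma/5)^T.
\end{align*}
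\end{lemma}

\begin{proof}
By Gram--Schmidt, and by dropping redundant queries and empty rounds, we may assume that the queries to $B^\top$ are orthonormal, and likewise those to $B$. This changes neither $\mathcal L$ nor $\mathcal R$. Represent a query $y$ to $B^\top$ by $(y,0)\in\R^{2N}$, and a query $u$ to $B$ by $(0,u)$. Let the columns of $V_t$ be the queries of round $t$, and let $V:=[V_1,V_2,\ldots]$. Then $V$ has $q'\le q$ orthonormal columns, which span $\mathcal L\times\mathcal R$. Define $J(y,u):=(Bu,-B^\top y)$.

{\bf Step 1: every round produces new directions.} Let $\Pi_{\rm L}$ and $\Pi_{\rm R}$ project onto the orthogonal complements of the queries made to $B^\top$ and to $B$ before round $t$. Conditioned on the earlier answers, $B-\Pi_{\rm L}B\Pi_{\rm R}$ is known, and $\Pi_{\rm L}B\Pi_{\rm R}$ is distributed as $\Pi_{\rm L}B'\Pi_{\rm R}$ for an independent copy $B'$ of $B$. This follows by induction on $t$. Indeed, a new block $X$ of queries to $B$ reveals exactly $\Pi_{\rm L}B'X$, which is independent of $\Pi_{\rm L}B'(\Pi_{\rm R}-XX^\top)$, and the case of $B^\top$ is symmetric.

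Let $\mathcal W_t$ be the span of the columns of $(E,0)$, of $V_1,\ldots,V_t$, and of $JV_1,\ldots,JV_{t-1}$. It is determined by the earlier answers, and it has dimension at most $k+2q$. It is a product of two subspaces of $\R^N$, and it contains all earlier queries. Hence, conditioned on the earlier answers, the projection of $JV_t$ onto $\mathcal W_t^\perp$ is, in a suitable orthonormal basis, a matrix of independent $\mathcal N(0,\sigma^2/N)$ entries with at least $0.98N$ rows and at most $0.01N$ columns. By Fact~\ref{fac:gauss} with deviation $\sqrt N/4$, with probability at least $1-e^{-N/32}$,
\begin{align}\label{eq:fresh}
\dist(JV_tc,\mathcal W_t)\ge\frac\sigma2\|c\|_2\qquad\text{for all }c.
\end{align}
The same fact gives $\|B\|\le3\sigma$ with probability at least $1-e^{-N/2}$. There are at most $N$ rounds, and $Ne^{-N/32}+e^{-N/2}\le0.1$. From now on we assume all these events.

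{\bf Step 2: a triangular matrix.} Let $\Pi$ project onto the orthogonal complement of the columns of $(E,0)$. Let $\Gamma:=\Pi(I+J)V$, with column blocks $\Gamma_t:=\Pi(I+J)V_t$. Then $\|\Gamma\|\le2$. The columns of $\Gamma_1,\ldots,\Gamma_{t-1}$ and of $\Gamma_t-JV_t$ lie in $\mathcal W_t$. So by Eq.~\eqref{eq:fresh}, the vector $\Gamma_tc$ is at distance at least $(\sigma/2)\|c\|_2$ from the span of the earlier blocks. Let $R$ be the triangular factor in a QR decomposition of $\Gamma$, and let $R_0$ be its block diagonal part. We have shown that $\sigma_{\min}(R_0)\ge\sigma/2$. Therefore
\begin{align}\label{eq:det}
|\det R|\ge(\sigma/2)^{q'}.
\end{align}
The matrix $K:=R_0^{-1}R-I$ is strictly block triangular with at most $T$ blocks, and $\|K\|\le4/\sigma+1\le5/\sigma$. Expanding $R^{-1}=(I+K)^{-1}R_0^{-1}$ as a finite series gives
\begin{align}\label{eq:inverse}
\|R^{-1}\|\le\frac2\sigma\sum_{i=0}^{T-1}(5/\sigma)^i\le(5/\sigma)^T.
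\end{align}

{\bf Step 3: small singular values.} For $y\in\mathcal Y$, the vector $v:=(y,B^\top y)$ lies in the span of $V$, and $(I+J)v=((I+BB^\top)y,0)$. By Eq.~\eqref{eq:small}, $\|\Pi(I+J)v\|_2\le\eta\|v\|_2$. So $R$ has at least $s$ singular values that are at most $\eta$, and all its singular values are at most $2$. Eq.~\eqref{eq:det} gives $\eta^s\ge(\sigma/4)^{q'}\ge(\sigma/5)^q$, and Eq.~\eqref{eq:inverse} gives $\eta\ge(\sigma/5)^T$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf The instance.} Let $d\ge200j(q+4j)$ and $N:=\lfloor(d-k)/(j+1)\rfloor$. Then $N\ge100(q+4j)\ge1000$. Draw $B$ as in Lemma~\ref{lem:gaussian}, and form the instance of Definition~\ref{def:hard}. To reach size $n\times d$, append an identity block to $A$ and to $P$, pad $b$ with zeros, and add zero rows to $A$. This is possible because $d+N\le n$, and it preserves Lemma~\ref{lem:valid}. We delete the added coordinates from the output, which does not increase the residual.

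For the even problem, the algorithm receives $b$, which has norm $1$. For the odd problem, it receives $Ab$, which has norm at most $\sqrt{2+\theta}\le2$ and gives $\OPT=0$. If $\|B\|\le3\sigma$, then the instance is valid and $\sigma_{\min}(A)\ge1$. So in both cases a successful output $x$ satisfies $\|M^jx-b\|_2\le2\epsilon$.

{\bf The simulation.} By Lemma~\ref{lem:valid}, we can run the algorithm using $q$ products with $B$ or $B^\top$ in $T$ rounds. On invalid instances we stop it at these limits. From its output $x=x^{(j)}$, we compute $x^{(j-1)},\ldots,x^{(0)}$ with $2j$ more products. In doing so we multiply each of $r^{(1)},\ldots,r^{(j)}$ by $B^\top$. In one last round, we multiply the $j$ vectors $B^\top r^{(m)}$ by $B$. The totals are at most $q+3j$ products and $T+3j$ rounds.

For every fixed random seed, Lemma~\ref{lem:gaussian} applies to this simulation. The instance is valid and the algorithm succeeds with probability at least $0.9\cdot2/3=0.6$. So with positive probability this happens together with the event of Lemma~\ref{lem:gaussian}. On such an outcome, Lemma~\ref{lem:reduction} provides a subspace $\mathcal Y\subseteq\mathcal L$ with $B^\top\mathcal Y\subseteq\mathcal R$ and dimension at least $j/4$. Therefore
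\begin{align*}
(q+3j)\log(5/\sigma)\ge\frac j4\log(1/\eta),\qquad(T+3j)\log(5/\sigma)\ge\log(1/\eta).
\end{align*}

{\bf The bounds.} We have $5/\sigma=105/\rho\le\rho^{-5}$ and $\log(1/\eta)=\log(1/\epsilon)+(k/4)\log\kappa\ge L/16$. Hence $q+3j\ge j\Lambda/320$ and $T+3j\ge\Lambda/80$.

Finally, suppose that $d\ge j^2(\Lambda+200)$ and $q<j\Lambda/320-3j$. Then $200j(q+4j)\le d$, so the bound just proved applies and gives a contradiction.
\end{proof}

\begin{remark}
Some assumption that $\kappa$ grows with $j$ is needed. Suppose that the spectrum of $M$ is known to lie in $[1,\kappa^2]$. Chebyshev iteration gives a polynomial $f$ of degree $O(\kappa\log(j/\epsilon))$ with $\|I-Mf(M)\|\le\epsilon/(2j)$. Then $f(M)^jb$ solves the even problem with $O(j\kappa\log(j/\epsilon))$ products.
\end{remark}

\section{Attention Kernel Regression}\label{sec:kernel}

We use the assumptions of Theorem~\ref{thm:kernel} and the parameters of Algorithm~\ref{alg:kernel}. Let $H:=AA^\top$, and let $X_l\in\R^{d^l\times n}$ have columns $a_i^{\otimes l}$, so that $H^{\circ l}=X_l^\top X_l$. With independent sketches $\Pi_l\in\R^{m\times d^l}$ from Lemma~\ref{lem:tensor}, define
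\begin{align}\label{eq:Qhat}
Q:=\sum_{l=0}^p\frac{H^{\circ l}}{l!},\qquad\wh Q:={\bf1}_n{\bf1}_n^\top+\sum_{l=1}^p\frac{(\Pi_lX_l)^\top\Pi_lX_l}{l!}.
\end{align}

\subsection{Truncation, Preconditioner and Noise}

\begin{lemma}\label{lem:kernel_facts}
The following statements hold.
\begin{enumerate}
\item $\|G-Q\|\cdot\|Q^{-1}\|\le\epsilon/9$, $\ \tr(Q)\|Q^{-1}\|\le3\kappa^2$, and $n\le e\kappa^2$.
\item With probability at least $1-\delta/2$, the matrix $W:=Q^{1/2}P^{-1}Q^{1/2}$ satisfies $\|I-W\|\le1/8$.
\item For every fixed $x$, the vector $\zeta:=(\wh Q-Q)x$ satisfies $\E[\zeta]=0$ and $\E[\zeta\zeta^\top]\preceq\nu\,(x^\top Qx)\,Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Proof of Part 1.} We have $G=\sum_{l\ge0}H^{\circ l}/l!$, where each $H^{\circ l}$ is positive semidefinite with trace at most $n$. The term $l=0$ gives $\lambda_{\max}(G)\ge n$. So $\lambda:=n/\kappa^2$ satisfies $\lambda\le\lambda_{\min}(G)\le G_{1,1}\le e$. Next,
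\begin{align*}
\|G-Q\|\le n\sum_{l>p}\frac1{l!}\le\frac{2n}{2^p}\le\frac{\epsilon\lambda}{10}.
\end{align*}
Hence $Q\succeq0.99\lambda I$. Together with $\tr(Q)\le en$, this gives the claims.

{\bf Proof of Part 2.} Let $\gamma:=1/(10p)$. By Lemma~\ref{lem:ose}, $(1-\gamma)H\preceq\wt H\preceq(1+\gamma)H$ with probability at least $1-\delta/2$. By the Schur product theorem, $0\preceq X\preceq Y$ implies $X^{\circ l}\preceq Y^{\circ l}$. Therefore $0.9Q\preceq(1-\gamma)^pQ\preceq P\preceq(1+\gamma)^pQ\preceq1.11Q$, which gives $\|I-W\|\le1/8$.

{\bf Proof of Part 3.} The mean is zero by Lemma~\ref{lem:tensor}. For every $u\in\R^n$,
\begin{align*}
\E[(u^\top\zeta)^2]\le\nu\sum_{l=1}^p\frac{u^\top H^{\circ l}u}{l!}\cdot\frac{x^\top H^{\circ l}x}{l!}\le\nu\,(u^\top Qu)(x^\top Qx),
\end{align*}
where the first step uses independence, Lemma~\ref{lem:tensor} and $C_0p/m\le\nu$, and the second step uses that all the quadratic forms are nonnegative.
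\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
By scaling, assume that $\|b\|_2=1$. We condition on the event in Part 2 of Lemma~\ref{lem:kernel_facts}, and write $r(x):=\|Qx-b\|_2$.

{\bf Step 1: one run.} Let $x_0=0,x_1,\ldots,x_T$ be the iterates of one run, where $T=\lceil\log(1/\nu)\rceil$. Let $f_t:=Q^{1/2}(x_t-Q^{-1}b)$, $s_t:=\|\E[f_tf_t^\top]\|$ and $\beta:=b^\top Q^{-1}b$, so that $s_0=\beta$. If $\wh Q_t$ is the sketch applied to $x_t$, then
\begin{align*}
f_{t+1}=(I-W)f_t-WQ^{-1/2}(\wh Q_t-Q)x_t.
\end{align*}
By Part 3 of Lemma~\ref{lem:kernel_facts}, conditioned on $x_t$, the vector $Q^{-1/2}(\wh Q_t-Q)x_t$ has mean zero and covariance at most $\nu(x_t^\top Qx_t)I$. Also $\E[x_t^\top Qx_t]\le2\beta+2\E[\|f_t\|_2^2]\le2\beta+2ns_t$. Hence
\begin{align*}
s_{t+1}\le\frac{s_t}{64}+\frac{81}{64}\,\nu\,(2\beta+2ns_t)\le\frac{s_t}2+3\nu\beta,
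\end{align*}
where the second step uses $\nu n\le10^{-4}e$. It follows that $s_T\le(2^{-T}+6\nu)\beta\le7\nu\beta$. By Part 1 of the lemma,
\begin{align*}
\E[r(x_T)^2]=\tr(Q\,\E[f_Tf_T^\top])\le7\nu\tr(Q)\|Q^{-1}\|\le21\nu\kappa^2=0.0021\,\epsilon^2.
\end{align*}
By Markov's inequality, $r(x_T)\le\epsilon/10$ with probability at least $0.79$.

{\bf Step 2: choosing a run.} For every fixed $x$, Parts 3 and 1 of the lemma give
\begin{align*}
\E[\|(\wh Q-Q)x\|_2^2]\le\nu\tr(Q)\,x^\top Qx\le3\nu\kappa^2\|Qx\|_2^2\le0.0003\,\epsilon^2(1+r(x))^2.
\end{align*}
So one draw of $\|\wh Qx-b\|_2$ is within $(\epsilon/10)(1+r(x))$ of $r(x)$ with probability at least $0.97$. By Hoeffding's inequality and a union bound, the following holds except with probability $0.21^R+Re^{-\Omega(R)}\le\delta/2$: some run has $r(z_i)\le\epsilon/10$, and every run has $|\wh r_i-r(z_i)|\le(\epsilon/10)(1+r(z_i))$. In that case $\min_i\wh r_i\le0.21\epsilon$. The output $x'$ then satisfies $0.99\,r(x')\le0.31\epsilon$, so $r(x')\le0.32\epsilon$.

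{\bf Step 3: from $Q$ to $G$.} By Part 1 of the lemma,
\begin{align*}
\|Gx'-b\|_2\le r(x')+\|G-Q\|\cdot\|Q^{-1}\|\cdot(1+r(x'))\le0.32\epsilon+\frac{1.04\epsilon}9\le\epsilon.
\end{align*}
The total failure probability is at most $\delta$.

{\bf Step 4: running time.} By Lemma~\ref{lem:ose}, computing $\wt H$, $P$ and $P^{-1}$ takes time $\wt O(\nnz(A)+n^\omega)$. The algorithm draws $R(T+R)=\wt O(1)$ copies of $\wh Q$. It stores each one through its factors $\Pi_lX_l$ and applies it to a single vector. By Lemma~\ref{lem:tensor}, this takes time $\wt O(\nnz(A)+nm)$ per copy, where $m=\wt O(\epsilon^{-2}\kappa^2)$. Each product with $P^{-1}$ takes time $O(n^2)$.
\end{proof}

\end{document}
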